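\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath, amsthm, amssymb, hyperref}
\usepackage[margin=1in]{geometry}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\title{A short proof of the coordinatewise optimality of common random numbers for iterated random functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we give a short, self-contained proof of a theorem of Sixta and Rosenthal \cite{sr}: for a monotone iterated random function (IRF), common random number (CRN) simulation attains the coordinatewise Wasserstein distance (CWD) between two copies of an $n$-step Markov chain (MC) in $\mathbb{R}^q$. The proof compares two events of equal probability and integrates the result over one real parameter. Its only tools are Tonelli's theorem and the fundamental theorem of calculus. When the IRF is monotone everywhere, no continuity or moment assumption is needed. We also treat almost everywhere monotone IRFs and general quasi-antitone distance functions on $\mathbb{R}$.
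\end{abstract}

\tableofcontents

\section{Introduction}

Users of Markov chain Monte Carlo need to know how long a chain takes to forget its initial value. One way to find out is to simulate two coupled copies of the chain, since their expected distance is an upper bound on the Wasserstein distance between their laws \cite{biswas}. The quality of this bound depends on the coupling.

A natural coupling is available when a Markov chain (MC) is given as an iterated random function (IRF). Write the two copies as
$$X_n=f(\theta_n,X_{n-1}),\qquad Y_n=f(\theta'_n,Y_{n-1}),$$
where each copy has i.i.d.\ inputs with law $\mu$. Common random number (CRN) simulation is the choice $\theta'_n=\theta_n$ for all $n$.

Results on the optimality of this choice go back to the rearrangement inequalities of \cite{hlp,lorentz}. For two real random variables, \cite{css} and \cite{tchen} show that the quantile coupling minimizes the expectation of a quasi-antitone cost, under mild regularity conditions. For monotone functions of several inputs, \cite{rss} and Proposition 2.2 of \cite{gy} show that CRN maximizes the covariance when only corresponding inputs may be dependent. For real-valued processes, \cite{bkr} proves related results over bicausal couplings. Most recently, Theorem 4.8 of \cite{sr} shows that if $f$ is monotone and continuous in both arguments, then CRN minimizes $E\|X_n-Y_n\|_p^p$ over all coordinatewise couplings of the inputs.

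The proof in \cite{sr} passes through a disintegration argument and three one-step theorems, and it quotes its central inequality from Theorem 2 of \cite{css}. A quicker derivation can be assembled from the closure properties of the positive quadrant dependence order (Section 9.A of \cite{ss}), but it too needs the results of \cite{css,tchen} to pass from quadrants to costs. The usual proofs of the central inequality construct a measure on the plane from the cost \cite{css}, rearrange discrete approximations and take a limit \cite{lorentz}, or study the support of an optimal transport plan (Chapter 2 of \cite{santambrogio}).

In this paper we prove the theorem (Theorem \ref{thm:main} below) without that inequality and without any of these constructions. The starting point is
\begin{equation}\label{eq:ftc}
(a-b)_+^p=\int_{\mathbb{R}} w(a-s)\,I(b\le s)\,\mathrm{d}s,
\qquad
w(z)=\begin{cases}pz^{p-1}&z>0\\ 0&z\le 0.\end{cases}
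\end{equation}
Both sides vanish if $a\le b$, and otherwise the right side is $\int_b^a p(a-s)^{p-1}\,\mathrm{d}s$. For fixed $s$, the second chain enters \eqref{eq:ftc} only through one event, namely that it lies below $s$. Making an input common leaves the probability of this event unchanged and moves the event to where the weight $w$ is smallest.

The ingredients are classical. Lieb and Loss use Equation \eqref{eq:ftc} to show that symmetric rearrangement does not increase $L^p$ distances (Theorem 3.5 of \cite{ll}). The comparison of events is the argument behind the Neyman--Pearson lemma and the bathtub principle (Theorem 1.14 of \cite{ll}). Changing one input at a time is standard and is also used in Theorem 4.6 of \cite{sr}. For real inputs, the resulting Lemma \ref{lem:many} is essentially the covariance inequality of \cite{rss,gy} with an indicator as one factor. Our contribution is the observation that this special case, which has a direct proof of a few lines, already yields the whole theorem.

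In Section \ref{sec:background}, we fix notation and make the comparison for a single input (Proposition \ref{prop:one}).

In Section \ref{sec:cwd}, we recall the coordinatewise Wasserstein distance (CWD) and extend the comparison to several inputs (Lemma \ref{lem:many}).

In Section \ref{sec:opt}, we state the main theorem. Its complete proof consists of Proposition \ref{prop:one}, Lemma \ref{lem:many} and Section \ref{pf:main}. We then state the versions for general distance functions and for almost everywhere monotonicity.

In Section \ref{sec:ex}, we apply the theorem to a sampler with a discontinuous update.

\section{Background}\label{sec:background}

\subsection{Notation and definitions}

\paragraph{Order notation}
Products of ordered spaces, including $\mathbb{R}^q$, carry the coordinatewise order and the product $\sigma$-field. All sets and functions are taken to be measurable. A function $u$ is \emph{increasing} if $s\le t$ implies $u(s)\le u(t)$. A set $B$ is a \emph{lower set} if $s\le t$ and $t\in B$ imply $s\in B$. We write $I(A)$ for the indicator of $A$, $E[Z;A]=E[Z\,I(A)]$, $z_+=\max(z,0)$ and $a\wedge b=\min(a,b)$. Expectations of nonnegative variables may be infinite, and $0\cdot\infty=0$.

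\paragraph{Markov chain notation}
Let $(\mathcal{X}_i,\mu_i)$, $i=1,\dots,d$, be probability spaces, each with a total order. Put $\mathcal{X}=\prod_i\mathcal{X}_i$ and $\mu=\bigotimes_i\mu_i$. An IRF on a Borel set $S\subseteq\mathbb{R}^q$ is a map $f:\mathcal{X}\times S\to S$. Given inputs $\Theta=(\theta_1,\dots,\theta_n)\sim\mu^{\otimes n}$, the state after $n$ steps from $x$ is
$$f_n(\Theta,x)=f(\theta_n,f(\theta_{n-1},\dots f(\theta_1,x)\dots)),$$
and $f_n^{(l)}$ denotes its $l$th coordinate. The two copies of the MC are $X_n=f_n(\Theta,x_0)$ and $Y_n=f_n(\Theta',y_0)$, where $\Theta,\Theta'\sim\mu^{\otimes n}$. Their laws are $\mathcal{L}(X_n)$ and $\mathcal{L}(Y_n)$. CRN is the coupling $\Theta'=\Theta$.

\paragraph{Distance function $k$}
We call $k:\mathbb{R}^2\to[0,\infty)$ \emph{QAC} if it is continuous, vanishes on the diagonal, and is quasi-antitone:
\begin{equation}\label{eq:qa}
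k(a,b)+k(a',b')\le k(a,b')+k(a',b)\qquad\text{whenever } a\le a',\ b\le b'.
\end{equation}
Neither symmetry nor the triangle inequality is required.

\subsection{Applying CRN to a single input}

\begin{prop}\label{prop:one}
Let $\xi,\xi'$ be random elements of a totally ordered space that have the same law and an arbitrary joint law. If $u\ge0$ is increasing and $B$ is a lower set, then
$$E[u(\xi);\,\xi'\in B]\ \ge\ E[u(\xi);\,\xi\in B].$$
\end{prop}

\begin{proof}
Let $c=\sup_B u\in[0,\infty]$, with $c=0$ if $B$ is empty. Since the order is total, a point outside $B$ lies above every point of $B$, so $u\ge c$ outside $B$. The events $D=\{\xi\in B,\ \xi'\notin B\}$ and $D'=\{\xi\notin B,\ \xi'\in B\}$ are equally likely, because $P(\xi\in B)=P(\xi'\in B)$. Hence
$$E[u(\xi);D']\ \ge\ cP(D')\ =\ cP(D)\ \ge\ E[u(\xi);D].$$
Add $E[u(\xi);\,\xi\in B,\ \xi'\in B]$ to both sides.
\end{proof}

\section{Coordinatewise Wasserstein distance}\label{sec:cwd}

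An $n$-step simulation uses $N=nd$ independent inputs, each from a totally ordered space. We list them as $\Theta=(\xi_1,\dots,\xi_N)$ and $\Theta'=(\xi'_1,\dots,\xi'_N)$. The following is Definition 3.3 of \cite{sr}, applied to $f_n$.

\begin{definition}[CWD]
A coupling of $\Theta$ and $\Theta'$ is \emph{coordinatewise} if the $N$ pairs $(\xi_j,\xi'_j)$ are independent of one another. Let $\mathcal{J}_{IND}$ be the set of these couplings, which contains CRN. For $p\in[1,\infty)$, the CWD of order $p$ is
$$\widetilde{W}_{\|\cdot\|_p,p}(\mathcal{L}(X_n),\mathcal{L}(Y_n))=\inf_{\mathcal{J}_{IND}}E\big[\|f_n(\Theta,x_0)-f_n(\Theta',y_0)\|_p^p\big]^{1/p}.$$
When $q=1$, we also write $\widetilde{W}_k(\mathcal{L}(X_n),\mathcal{L}(Y_n))=\inf_{\mathcal{J}_{IND}}E[k(f_n(\Theta,x_0),f_n(\Theta',y_0))]$.
\end{definition}

Proposition \ref{prop:one} carries over to these couplings one input at a time.

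\begin{lemma}\label{lem:many}
Let $(\Theta,\Theta')$ be a coordinatewise coupling. If $u\ge0$ is increasing on $\mathcal{X}^n$ and $B\subseteq\mathcal{X}^n$ is a lower set, then
$$E[u(\Theta);\,\Theta'\in B]\ \ge\ E[u(\Theta);\,\Theta\in B].$$
\end{lemma}

\begin{proof}
Let $\Theta^{[j]}=(\xi_1,\dots,\xi_j,\xi'_{j+1},\dots,\xi'_N)$, so that $\Theta^{[0]}=\Theta'$ and $\Theta^{[N]}=\Theta$. Fix the values of all pairs except the $j$th. Then $u(\Theta)$ is an increasing function of $\xi_j$, and the events $\{\Theta^{[j-1]}\in B\}$ and $\{\Theta^{[j]}\in B\}$ become $\{\xi'_j\in C\}$ and $\{\xi_j\in C\}$ for the same lower set $C$, a section of $B$. Apply Proposition \ref{prop:one} and integrate over the fixed pairs, which are independent of the $j$th. This gives
$$E[u(\Theta);\,\Theta^{[j-1]}\in B]\ \ge\ E[u(\Theta);\,\Theta^{[j]}\in B].$$
Combine these inequalities for $j=1,\dots,N$.
\end{proof}

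\section{Optimality of CRN for monotone MCs}\label{sec:opt}

\subsection{Optimality on the $n$th iteration of a MC}

\begin{definition}[Monotone IRF]
The IRF $f$ is \emph{monotone} if $f(\theta,x)\le f(\theta',x')$ whenever $\theta\le\theta'$ and $x\le x'$.
\end{definition}

For $S=\mathbb{R}^q$, this says that every coordinate of $f$ is increasing in each of its $d+q$ arguments.

\begin{theorem}\label{thm:main}
Let $f$ be a monotone IRF. For all $x_0,y_0\in S$, $n\ge1$ and $p\in[1,\infty)$,
$$\widetilde{W}_{\|\cdot\|_p,p}(\mathcal{L}(X_n),\mathcal{L}(Y_n))=E\big[\|f_n(\Theta,x_0)-f_n(\Theta,y_0)\|_p^p\big]^{1/p}.$$
See Section \ref{pf:main} for the proof.
\end{theorem}

Remark 4.9 of \cite{sr} allows any QAC distance function when the MC is real-valued. This follows in the same way, with a telescoping sum in place of the integral in \eqref{eq:ftc}.

\begin{theorem}\label{thm:qac}
Let $f$ be a monotone IRF with $q=1$, and let $k$ be QAC. For all $x_0,y_0\in S$ and $n\ge1$,
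$$\widetilde{W}_k(\mathcal{L}(X_n),\mathcal{L}(Y_n))=E\big[k(f_n(\Theta,x_0),f_n(\Theta,y_0))\big].$$
See Section \ref{pf:qac} for the proof.
\end{theorem}

\subsection{Optimality when monotonicity holds almost everywhere}

In \cite{sr}, monotonicity in $\theta$ may fail on a null set (Definition 4.4 there), while $f$ is continuous and the initial values lie in the support of a stationary distribution. The next proposition checks that null sets do not affect our argument, so Theorem 4.8 and Remark 4.9 of \cite{sr} are covered in full. Monotonicity in $x$ is used pointwise in \cite{sr}, which is a special case of (b).

\begin{prop}\label{prop:ae}
Let $\pi$ be a stationary distribution, let $x_0,y_0\in\operatorname{supp}(\pi)$, and let $f(\theta,x)$ be continuous in $x$. The conclusions of Theorems \ref{thm:main} and \ref{thm:qac} remain true if monotonicity is weakened to the following two conditions.
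\begin{enumerate}
\item[(a)] For each $i$ and all $(s,t,\theta_{-i},x)$ outside a $\mu_i\otimes\mu_i\otimes\mu_{-i}\otimes\pi$-null set, $s\le t$ implies $f((s,\theta_{-i}),x)\le f((t,\theta_{-i}),x)$. Here $-i$ denotes the coordinates other than $i$.
\item[(b)] There is a set $M$ of full $\mu\otimes\pi$-measure such that $f(\theta,x)\le f(\theta,x')$ whenever $x\le x'$ and $(\theta,x),(\theta,x')\in M$.
\end{enumerate}
See Section \ref{pf:ae} for the proof.
\end{prop}

\section{Example}\label{sec:ex}

Since Theorem \ref{thm:main} does not assume continuity, it applies directly to samplers that compare a uniform input with a threshold.

\begin{example}[Ising model Gibbs sampler]
Let $S=\{-1,1\}^q$ and $\pi(x)\propto\exp(\sum_{l<m}J_{lm}x_lx_m)$, where $J_{lm}=J_{ml}\ge0$. One sweep of the Gibbs sampler takes independent $\mathrm{Unif}(0,1)$ inputs $U_1,\dots,U_q$. For $l=1,\dots,q$ in turn, it sets $x_l=1$ if
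$$U_l\ \ge\ \Big(1+\exp\Big(2\sum_{m\ne l}J_{lm}x_m\Big)\Big)^{-1},$$
and $x_l=-1$ otherwise. The threshold is decreasing in $x$, so each site update is increasing in both $U_l$ and $x$. The sweep is therefore a monotone IRF, although it jumps as a function of the inputs. By Theorem \ref{thm:main}, CRN attains the CWD after any number of sweeps.
\end{example}

\section{Appendix}

\subsection{Proof of Theorem \ref{thm:main}}\label{pf:main}

\begin{proof}
Take any coordinatewise coupling $(\Theta,\Theta')$ and fix $l\in\{1,\dots,q\}$. The functions $F=f_n^{(l)}(\cdot,x_0)$ and $G=f_n^{(l)}(\cdot,y_0)$ are increasing, being compositions of increasing maps. The weight $w$ in \eqref{eq:ftc} is nonnegative, and it is increasing because $p\ge1$. So for each $s\in\mathbb{R}$, Lemma \ref{lem:many} applies to $u=w(F-s)$ and $B=\{G\le s\}$. By \eqref{eq:ftc} and Tonelli's theorem,
\begin{align*}
E\big[(F(\Theta)-G(\Theta'))_+^p\big]
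&=\int_{\mathbb{R}}E\big[w(F(\Theta)-s);\ G(\Theta')\le s\big]\,\mathrm{d}s\\
&\ge\int_{\mathbb{R}}E\big[w(F(\Theta)-s);\ G(\Theta)\le s\big]\,\mathrm{d}s
=E\big[(F(\Theta)-G(\Theta))_+^p\big].
\end{align*}
Exchanging $(F,\Theta)$ with $(G,\Theta')$, and using $\mathcal{L}(\Theta')=\mathcal{L}(\Theta)$ on the right side, we also get
$$E\big[(G(\Theta')-F(\Theta))_+^p\big]\ge E\big[(G(\Theta)-F(\Theta))_+^p\big].$$
Adding the two inequalities and summing over $l$ gives
$$E\big[\|f_n(\Theta,x_0)-f_n(\Theta',y_0)\|_p^p\big]\ge E\big[\|f_n(\Theta,x_0)-f_n(\Theta,y_0)\|_p^p\big].$$
Since CRN belongs to $\mathcal{J}_{IND}$, it attains the infimum.
\end{proof}

\subsection{Proof of Theorem \ref{thm:qac}}\label{pf:qac}

\begin{proof}
Keep $F,G,\Theta,\Theta'$ as above, and put $k_+(a,b)=k(a,a\wedge b)$. We have $k(a,b)=k_+(a,b)+\bar k_+(b,a)$, where $\bar k(b,a)=k(a,b)$ is also QAC. By the same exchange of roles as above, it suffices to prove
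\begin{equation}\label{eq:kplus}
E[k_+(F(\Theta),G(\Theta'))]\ \ge\ E[k_+(F(\Theta),G(\Theta))].
\end{equation}
For $\delta>0$ and $s\in\mathbb{R}$, define
$$w_s(a)=k_+(a,s)-k_+(a,s+\delta)=
\begin{cases}
0& a\le s\\
k(a,s)& s\le a\le s+\delta\\
k(a,s)-k(a,s+\delta)& s+\delta\le a.
\end{cases}$$
The third piece is increasing in $a$ by \eqref{eq:qa}. So is the second, since \eqref{eq:qa} gives $k(a,s)+k(a',a)\le k(a',s)$ for $s\le a\le a'$. Thus $w_s$ is increasing and nonnegative. As $s$ and $\delta$ are arbitrary, this also shows that $k_+$ is decreasing in its second argument. Because $k_+(a,s)=0$ for $s\ge a$, telescoping gives
$$k_+\big(a,\delta\lceil b/\delta\rceil\big)=\sum_{s\in\delta\mathbb{Z}}w_s(a)\,I(b\le s).$$
Apply Lemma \ref{lem:many} to $u=w_s(F)$ and $B=\{G\le s\}$, and sum over $s\in\delta\mathbb{Z}$. This proves \eqref{eq:kplus} with $G$ replaced by $\delta\lceil G/\delta\rceil$. Along $\delta=2^{-m}$ we have $k_+(a,\delta\lceil b/\delta\rceil)\uparrow k_+(a,b)$, so \eqref{eq:kplus} follows by monotone convergence.
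\end{proof}

\subsection{Proof of Proposition \ref{prop:ae}}\label{pf:ae}

\begin{proof}
Let $\nu_j=\mathcal{L}(\xi_j)$. Call a function $H$ of the inputs \emph{a.e.\ increasing} if, for each $j$ and all $(s,t,z)$ outside a $\nu_j\otimes\nu_j\otimes\nu_{-j}$-null set, $s\le t$ implies $H(s,z)\le H(t,z)$. Here $s$ and $t$ occupy the $j$th position.

\underline{Part 1: $f_n(\cdot,x_0)$ and $f_n(\cdot,y_0)$ are a.e.\ increasing.}
Draw $(s,t,z,x)$ from $\nu_j\otimes\nu_j\otimes\nu_{-j}\otimes\pi$, and run the chain from $x$ with inputs $(s,z)$ and with inputs $(t,z)$. In each run, every state has law $\pi$ and is independent of the later inputs, so the exceptional sets in (a) and (b) are almost surely avoided. Suppose that they are, and that $s\le t$. The runs agree before the step that uses input $j$, are ordered at that step by (a), and stay ordered by (b). By Tonelli's theorem, $f_n(\cdot,x)$ is therefore a.e.\ increasing for $\pi$-a.e.\ $x$. Every point of $\operatorname{supp}(\pi)$ is the limit of a sequence of such $x$. The claim follows, since $f_n$ is continuous in $x$ and a countable union of null sets is null.

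\underline{Part 2: This is all that the proofs need.}
By Part 1, $F$ and $G$ are a.e.\ increasing, and hence so are $u$ and $-I(\cdot\in B)$ in each use of Lemma \ref{lem:many}. In the proof of that lemma, the fixed coordinates of $\Theta$ have law $\nu_{-j}$, as do those of $\Theta^{[j]}$. The sections of $u$ and $-I(\cdot\in B)$ used there are thus almost surely a.e.\ increasing.

It remains to check Proposition \ref{prop:one} for such $u$ and $B$. For almost every $(s,t)\in B\times B^c$ the relation $t\le s$ is excluded, so $s\le t$ and $u(s)\le u(t)$. Take $c=\operatorname{ess\,sup}_B u$, with $c=0$ if $B$ is null. Then $u\le c$ a.e.\ on $B$ and, by Tonelli's theorem, $u\ge c$ a.e.\ outside $B$. The rest of the proof is unchanged.
\end{proof}

\end{document}
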